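\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
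\newcommand{\im}{\operatorname{im}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{Controllability of LCSs on solvable Lie groups\\ beyond the imaginary spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the controllability of linear control systems with bounded controls on connected solvable Lie groups of any dimension. We assume the Lie algebra rank condition and two generic conditions, one on the control range and one on the drift. Controllability then holds if and only if there is a control set with nonempty interior, the system passes a spectral test and a Hautus-type test, and certain periodic controls produce displacements of both signs. The last condition is empty on complex groups and on groups with abelian nilradical. On the semi-direct product of an abelian group and a vector space, with the inputs spanning the first factor, we also decide when a control set with nonempty interior exists.
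\end{abstract}

\section{Introduction}

A control system on a manifold is a family of differential equations among which one may switch as time goes forward. It is controllable when every state can be steered to every other state. When this fails, one looks for its control sets, the maximal regions where such steering is possible approximately.

For the system $\dot x=Ax+Bu$ on $\R^n$, with $u$ in a compact neighborhood of the origin, the answer is classical: controllability amounts to the Kalman rank condition together with a purely imaginary spectrum for $A$ \cite{Son}. For the linear control systems (LCSs) on Lie groups introduced in \cite{AT}, a derivation $\DC$ of the Lie algebra takes the place of $A$. Da Silva \cite{DS1} proved that a LCS on a solvable group is controllable if the reachable set of the identity is open and $\DC$ has imaginary spectrum. He also proved the converse for bounded controls on nilpotent groups. In \cite{DS3} the openness assumption is weakened to the existence of a control set with nonempty interior, and \cite{DS2} gives a sufficient condition for that existence.

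On a solvable group which is not nilpotent, the imaginary spectrum is no longer necessary. As far as we know, complete descriptions for bounded controls on such groups are limited to dimensions two and three \cite{AD2, ADR, DGR}. See also \cite{AD1} for unbounded controls in dimension three, and \cite{St} for hyperbolic drifts with split inputs.

Our starting point is the work of Ayala, Da Silva and Otero Robles \cite{ADR} on $SE(2)$. There the drift acts on the translations by a matrix $A$. If $\det A\neq 0$, they reduce the system to the planar system $\dot v=(A-u\theta)v+u\eta$, and the only obstruction to controllability is an invariant disc. If $\det A=0$, a monotone function rules out control sets with nonempty interior. This article finds the general form of both facts.

The relevant spectrum is that of the whole family $\DC(u)=\DC+\sum u_i\ad Y_i$, where $Y_i$ are the control vector fields and $u$ runs over the control range $\Omega$. Its eigenvalues are affine functions of $u$, called weights. Let $\fn=\DC\fg+[\fg,\fg]$. Among the weights that do not vanish at $u=0$, those on $\fn/[\fn,\fn]$ are called primitive and those on $[\fn,\fn]$ are called deep. We assume the Lie algebra rank condition and exclude two exceptional situations. In the first, the real part of a primitive weight vanishes on the boundary of $\Omega$ but not in its interior. In the second, $\fn$ is not abelian and a nonzero real weight vanishes at $u=0$. Theorem \ref{main} then states that the system is controllable if and only if:
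\begin{enumerate}
\item it has a control set with nonempty interior;
\item the real part of each primitive weight vanishes somewhere inside $\Omega$;
\item each real primitive weight passes a Hautus-type test on its zero set;
\item for each real deep weight that vanishes inside $\Omega$, the periodic controls along which it has mean zero produce displacements of both signs.
\end{enumerate}
The second and third conditions say that no factor of the form $\dot z=\alpha(u)z+\beta(u)$, with $z$ real or complex, has an invariant disc or half-line. In this sense, systems like the planar one of \cite{ADR} serve as tests on solvable groups in general.

Two features of the criterion are not visible in dimension three. First, no spectral condition is imposed on the deep weights, so a controllable system may contract the center of the group at a fixed rate under every control. Second, the fourth condition is a new obstruction. We give a family of systems in dimension four, all with the same weights and the same linear data in the first three conditions, which is controllable exactly for $0<\kappa<1/2$, where $\kappa$ is the parameter.

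The first condition is automatic when $\DC$ is invertible on the nilradical \cite{DS2}. Theorem \ref{singular} decides it for every drift of the form $(0,Av+f(x))$ on a semi-direct product of an abelian group and a vector space, when the inputs span the first factor and the rank condition holds. The answer is a condition of convex position on a finite set of exponents. Together, the two theorems give an eigenvalue criterion for one-input systems on simply connected solvable groups with abelian nilradical, apart from the exceptional ranges. For general groups, we do not claim that the first and fourth conditions reduce to finite tests.

The proofs use the semigroup of the system. Describing control sets by the fixed points of its interior elements is a method of San Martin and Tonelli \cite{ST}. The passage through abelian normal subgroups follows ideas of \cite{BJKS, JS, Law}, and control sets of affine systems on $\R^n$ are studied in \cite{CSS}. The displacements are analogous to the invariant in the opposite sign lemma of Margulis \cite{Mar}.

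\section{Preliminaries}

Here we fix the notation, put the system in triangular form and collect three facts about open semigroups. General references are \cite{CK, Jurd}.

\subsection{Controllability and control sets}

Throughout, $\Omega\subset\R^m$ is compact and convex, $0\in\inner\Omega$, and controls are piecewise constant functions with values in $\Omega$. For a control-affine system on a manifold $M$, we write $\OC^+(x)$ for the set of points reachable from $x$, and $\OC^-(x)$ for the set of points from which $x$ is reachable. The system is {\it controllable} if $\OC^+(x)=M$ for every $x$.

\begin{definition}
A control set is a subset $\CC\subset M$ which is maximal for the following property: for each $x\in\CC$, some solution starting at $x$ remains in $\CC$ for all positive times, and $\CC\subset\overline{\OC^+(x)}$.
\end{definition}

The {\it Lie algebra rank condition} (LARC) asks that the Lie algebra generated by the vector fields of the system span every tangent space. Under the LARC, a point $x\in\inner\OC^+(x)$ is interior to a control set, and every control set $\CC$ satisfies
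\begin{equation}\label{shape}
\CC=\overline{\OC^+(x)}\cap\OC^-(x)\quad\mbox{ for all }x\in\inner\CC,
\end{equation}
see \cite[Section 3.2]{CK}.

\subsection{Linear control systems on solvable groups}

Let $G$ be a connected solvable Lie group with Lie algebra $\fg$. A vector field $\XC$ on $G$ is {\it linear} if its flow $\varphi_t$ consists of automorphisms. In this case $(d\varphi_t)_e=\rme^{t\DC}$ for a derivation $\DC$ of $\fg$. A LCS on $G$ is a system
\begin{equation*}
\dot g=\XC(g)+\sum_{i=1}^m u_iY_i(g),\qquad u\in\Omega,\tag{$\Sigma_G$}
\end{equation*}
where $Y_1,\ldots,Y_m\in\fg$ are seen as right-invariant vector fields. The inversion of $G$ converts the left-invariant convention of \cite{ADR} into this one.

Let $\fl=\fg\oplus\R X$, with $[X,Y]=\DC Y$, and put $X_u=X+\sum u_iY_i$. The simply connected group $L=\widetilde G\rtimes\R$ of $\fl$ is solvable. It acts transitively on $G$, the first factor by left translations and the second by $\varphi_t$. The stabilizer of $e$ is $E=\Lambda\exp(\R X)$, where $\Lambda=\ker(\widetilde G\to G)$ is central in $L$. Let $S\subset L$ be the semigroup generated by the elements $\exp(tX_u)$ with $t\geq0$ and $u\in\Omega$. Then
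$$\OC^+(g)=Sg\qquad\mbox{and}\qquad\OC^-(g)=S^{-1}g.$$

{\it From now on $\Sigma_G$ satisfies the LARC}, that is, $X,Y_1,\ldots,Y_m$ generate $\fl$. The semigroup $P=\inner S$ is then dense in $S$ and satisfies $SPS\subset P$ \cite{Jurd}. In particular, if $S$ is transitive on a homogeneous space of $L$, so is $P$.

\begin{lemma}\label{interior}
A point $g\in G$ is interior to a control set if and only if $g\in Pg$.
\end{lemma}

\begin{proof}
If $g\in Pg$ then $g\in\inner\OC^+(g)$. Conversely, let $g\in\inner\CC$. Since the identity lies in $\overline P$, the open set $P^{-1}g$ meets $\CC\subset\overline{Sg}$. Hence it meets $Sg$, and $g\in PSg\subset Pg$.
\end{proof}

By Lie's theorem, $\ad\fl$ is triangular on $\fl_{\Cx}$. The diagonal entries are real linear maps $\alpha:\fl\to\Cx$, the {\it weights}. They vanish on the nilpotent ideal
$$\fn=[\fl,\fl]=\DC\fg+[\fg,\fg],$$
and they integrate to characters $\rme^\alpha:L\to\Cx^*$. A weight is {\it real} if it takes only real values. We write $\alpha(u)=\alpha(X_u)$. These affine functions of $u$ give the eigenvalues of $\DC+\sum u_i\ad Y_i$, and by the LARC they determine the weights.

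The next construction will be applied to several groups. Let $K$ be a simply connected solvable Lie group with Lie algebra $\fk$. Recall that its connected Lie subgroups are closed and simply connected. Fix $W\in\fk$, and let $K_0$ be the connected subgroup whose Lie algebra $\fk_0$ is the generalized kernel of $\ad W$. Each factor of a composition series of ideals of $\fk$ is a copy of $\R$ or $\Cx$, on which $\fk$ acts by a real or a nonreal weight, respectively.

\begin{proposition}\label{triangular}
Let $\K_1,\ldots,\K_r$ be, from top to bottom, the factors whose weights $\alpha_1,\ldots,\alpha_r$ do not vanish on $W$. There is a diffeomorphism $K/K_0\simeq\K_1\times\cdots\times\K_r$ in which the action of $s\in K$ reads
\begin{equation}\label{action}
(sz)_j=\rme^{\alpha_j}(s)z_j+c_j(s,z_1,\ldots,z_{j-1}),\qquad j=1,\ldots,r.
\end{equation}
\end{proposition}

\begin{proof}
Let $I\subset I'$ be the normal subgroups of two consecutive ideals, and consider the projection $K/K_0I\to K/K_0I'$. Passing to $K/I$, we may assume that $I$ is trivial and that $Z=I'$ is a vector group. If the weight of $Z$ vanishes on $W$, then $Z\subset K_0$ and the projection is a diffeomorphism.

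Otherwise $\ad W$ is invertible on $Z$. The group $Z\cap K_0$ is then discrete and invariant under $\rme^{t\ad W}$, hence trivial. So the projection is a principal $Z$-bundle. As $Z$ is a vector group, it has a smooth section $\sigma$. The identity $s\cdot z\sigma(p)=(szs^{-1})\cdot s\sigma(p)$ gives (\ref{action}) for the new coordinate $z$.
\end{proof}

We call {\it triangular} the spaces $K/K_0I$, with $I$ a connected normal subgroup. The proposition applies to them through $K/I$. They have two properties that we use often.
\begin{itemize}
\item[(F1)] An element $s$ with $\rme^{\alpha_j}(s)\neq1$ for all $j$ has exactly one fixed point (compare \cite[Lemma 2.4]{DS2}). Such elements are dense in $K$.
\item[(F2)] Every stabilizer $K_p$ maps onto $K/[K,K]$, because $\fk=\fk_0+[\fk,\fk]$.
\end{itemize}

Now take $K=L$, $W=X$ and a composition series passing through $\fn$ and $[\fn,\fn]$. For small $t>0$, the base point of $L/L_0$ is the only fixed point of $\exp(tX)$, so it is fixed by the center of $L$. Thus $E\subset L_0$, and $\Sigma_G$ projects onto the system on $L/L_0$ given by
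\begin{equation}\label{system}
\dot z_j=\alpha_j(u)z_j+b_j(z_1,\ldots,z_{j-1},u),\qquad j=1,\ldots,r.
\end{equation}
We denote by $M_j$ the triangular space of the first $j$ coordinates. The weights $\alpha_1,\ldots,\alpha_k$ that come from $\fn/[\fn,\fn]$, and their conjugates, are called {\it primitive}. The weights $\alpha_{k+1},\ldots,\alpha_r$ that come from $[\fn,\fn]$ are called {\it deep}. The same function may occur in both lists.

The algebra $\fl$ acts on $\fn/[\fn,\fn]$ by commuting operators. Hence the Fitting component $V\subset\fn/[\fn,\fn]$ on which $\DC$ is invertible is a submodule, and $\fl/[\fn,\fn]$ is the semi-direct product of $V$ and the image of $\fl_0$. It follows that $M_k\simeq V$, and that $L$ acts on $V$ by affine maps, including all translations. The induced system is
\begin{equation*}
\dot v=A(u)v+Bu,\qquad u\in\Omega,\tag{$\Sigma_V$}
\end{equation*}
where $A(u)$ is induced by $\ad X_u$ and $Bu$ is the $V$-component of $\sum u_iY_i$. On $SE(2)$, with $\det A\neq0$, this is the planar system of \cite{ADR}.

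\begin{definition}
The range $\Omega$ is noncritical if, for every primitive weight $\alpha$, the function $\re\alpha$ has a zero in $\inner\Omega$ whenever it has a zero in $\Omega$. The drift is nondegenerate if no nonzero real weight vanishes on $X$.
\end{definition}

Given $\Omega$, the range $c\,\Omega$ is noncritical for all but finitely many $c>0$. Any drift becomes nondegenerate after adding a suitable, arbitrarily small, inner derivation to $\DC$. The drift is also nondegenerate whenever $\DC$ is invertible on the nilradical.

\subsection{Open semigroups}

The first lemma is well known, and the second is in the spirit of \cite{BJKS, Law}.

\begin{lemma}\label{vector}
Let $T$ be a nonempty open subsemigroup of a real vector space $Z$. If no nonzero linear form is nonnegative on $T$, then $T=Z$.
\end{lemma}

\begin{proof}
The convex hull of $T$ contains $0$, so $\sum t_iz_i=0$ with $z_i\in T$ and $t_i>0$. After moving $z_1$ slightly, we can take the $t_i$ rational, and then integer. Thus $0\in T$. A subsemigroup of a connected group that contains a neighborhood of the identity is the whole group.
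\end{proof}

\begin{lemma}\label{affine}
Let $H$ be a connected abelian Lie group of linear maps of $Z$, and let $\Gamma\subset Z\rtimes H$ be an open subsemigroup that projects onto $H$. Then either $\Gamma=Z\rtimes H$, or some common eigenvector $\psi\in Z^*$ of $H$ is positive on $\Gamma\cap Z$.
\end{lemma}

\begin{proof}
The semigroup $T=\Gamma\cap Z$ is nonempty and open in $Z$. So the linear forms that are nonnegative on $T$ form a closed pointed cone $T^\vee$. Given $h\in H$, choose $\gamma,\gamma'\in\Gamma$ over $h$ and $h^{-1}$. For $z\in T$ and $n\geq1$, the element $\gamma(nz)\gamma'$ of $T$ is the vector $n\,hz+\gamma\gamma'$. Letting $n\to\infty$ shows that $T^\vee$ is $H$-invariant.

If $T^\vee=\{0\}$, then $T=Z$ by Lemma \ref{vector}, and $\Gamma=Z\rtimes H$. Otherwise each element of $H$ has an eigenvector in $T^\vee$, by the Perron--Frobenius theorem. Since $H$ is abelian, intersecting the cone successively with eigenspaces gives a common eigenvector in $T^\vee$. It is positive on $T$ because $T$ is open.
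\end{proof}

The third lemma is a semigroup form of the inclusion $xG^{+,0}\subset\OC^+(x)$ proved in \cite{DS1, DS3}. We need it for interior elements other than those given by the drift.

\begin{lemma}\label{absorb}
Let $Q$ be an open subsemigroup of a simply connected solvable Lie group $K$. If $s\in Q$ and all eigenvalues of $\Ad(s)$ have modulus at least one, then $K=\bigcup_{n\geq1}Qs^{-n}$.
\end{lemma}

\begin{proof}
Call the union $R$. We use induction on $\dim K$. Let $Z$ be a nontrivial normal vector subgroup, let $T$ be the linear map of $Z$ given by conjugation by $s$, and choose a ball $U\subset Z$ around $0$ with $Us\subset Q$. Then
$$(U+TU+\cdots+T^{n-1}U)s^n=(Us)^n\subset Q.$$
The union of these sums is an open convex subset of $Z$. If it were proper, a nonzero linear form $\psi$ would be bounded above on it. This would give $\sum_n|\psi\circ T^n|<\infty$, against the assumption on the eigenvalues. Hence $Z\subset R$.

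For $q\in Q$ and $z\in Z$ we get $qs^{-n}z=q(s^{-n}zs^n)s^{-n}\in QRs^{-n}\subset R$, so $RZ=R$. By induction $R$ maps onto $K/Z$, and therefore $R=K$.
\end{proof}

\section{A class of triangular control-affine systems}

This section studies the system (\ref{system}), adding one coordinate at a time.

\subsection{Periodic points}

In this subsection $Q$ is any nonempty open subsemigroup of a simply connected solvable group $K$, and $M$ is a triangular space of $K$. Put
$$M^*=\{p\in M;\ p\in Qp\}\qquad\mbox{and}\qquad Q_p=Q\cap K_p.$$
By (F1), the set $M^*$ is nonempty. We say that $Q$ is {\it linked} on $M$ if $q\in Qp$ for all $p,q\in M^*$. This holds if $Q$ is transitive, and it holds for $Q$ exactly when it holds for $Q^{-1}$.

A weight $\alpha$ is {\it balanced} if $\re\alpha=0$, or if $|\rme^\alpha|$ takes values on both sides of $1$ on $Q$. For $Q=P$, this means precisely that $\re\alpha$ has a zero in $\inner\Omega$.

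\begin{lemma}\label{loops}
Assume that $Q$ is linked on $M$. For $p\in M^*$ and any weight $\alpha$, it holds:
\begin{enumerate}
\item If $|\rme^\alpha|>1$ somewhere on $Q$, then $|\rme^\alpha|>1$ somewhere on $Q_p$. The same is true for $|\rme^\alpha|<1$.
\item If $\alpha$ is balanced, then $\rme^\alpha(Q_p)=\rme^\alpha(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $s\in Q$ satisfy the inequality. By (F1) we may assume that $s$ fixes a point $q$, and then $q\in M^*$. Choose $a,b\in Q$ with $ap=q$ and $bq=p$. For large $n$, the element $bs^na\in Q_p$ satisfies the same inequality.

2. By (F2), $\rme^\alpha(Q_p)$ is an open subsemigroup of $H=\rme^\alpha(K)$. It meets the unit circle: this is clear if $\re\alpha=0$, and otherwise it follows from item 1 and Lemma \ref{vector}, applied to $\log|\rme^\alpha|(Q_p)$. The group $H\cap S^1$ is trivial or equal to $S^1$, so $\rme^\alpha(Q_p)$ contains a root of unity. Hence it contains $1$, and it equals $H$.
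\end{proof}

Consider a projection $M=K/K_0I\to\bar M=K/K_0I'$, where $Z=I'/I$ is a vector group on which $[K,K]$ acts trivially and $\ad W$ acts invertibly. We call it an {\it extension with fiber $Z$}. As in the proof of Proposition \ref{triangular}, $Z$ acts simply transitively on the fibers. Let $H$ be the image of $K$ in $GL(Z)$. For $p\in\bar M$, the stabilizer $K_p$ acts on the fiber over $p$ by affine maps, and by (F2) its image is all of $Z\rtimes H$. We denote by $\Gamma_p$ the image of $Q_p$, which is an open subsemigroup of $Z\rtimes H$.

\begin{lemma}\label{extension}
Let $M\to\bar M$ be an extension with irreducible fiber of weight $\alpha$, and let $Q$ be linked on $\bar M$.
\begin{enumerate}
\item If $\alpha$ is nonreal and balanced, then $\Gamma_p=Z\rtimes H$ for all $p\in\bar M^*$.
\item If $\alpha$ is nonreal, or if $\alpha$ is not balanced, then $Q$ is linked on $M$.
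\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from Lemmas \ref{loops} and \ref{affine}, since $H$ has no common real eigenvector.

For item 2, let $q,q'\in M^*$. Their projections lie in $\bar M^*$, so $Qq$ contains a point $x$ of the fiber of $q'$. If $\alpha$ is nonreal and balanced, item 1 gives $q'\in Qx$. Suppose that $\alpha$ is not balanced. Since $Q$ is open, after replacing it by $Q^{-1}$ from the start if necessary, we have $|\rme^\alpha|<1$ on $Q$. If $s\in Q$ fixes $q'$, then $s^nx\to q'$. As $Q^{-1}q'$ is a neighborhood of $q'$, we again get $q'\in Qx$.
\end{proof}

\subsection{Displacements}

We return to $K=L$ and $Q=P$, and treat the case left out by Lemma \ref{extension}. Let $M\to\bar M$ be an extension with fiber $Z=\R$ and real weight $\alpha$. If $s\in S$ fixes a point of $\bar M$ and $\rme^\alpha(s)=1$, then $s$ translates the fiber over that point by some $\tau\in\R$. We call $\tau$ a {\it displacement} of the extension.

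For $M_j\to M_{j-1}$, the displacements are the numbers
\begin{equation}\label{displacement}
\tau=\int_0^T\exp\left(\int_t^T\alpha_j(u(t'))\,dt'\right)b_j\bigl(z_1(t),\ldots,z_{j-1}(t),u(t)\bigr)\,dt,
\end{equation}
where $\int_0^T\alpha_j(u(t))\,dt=0$, and $(z_1,\ldots,z_{j-1})$ is a solution of the first $j-1$ equations of (\ref{system}) with the same value at $0$ and $T$. If $\exp\int_0^T\alpha_i(u(t))\,dt\neq1$ for all $i<j$, this solution exists and is unique. In that case $\tau$ is computed from the control by quadratures.

\begin{proposition}\label{signs}
Assume that $S$ is transitive on $\bar M$ and that $\alpha$ is balanced. Then $S$ is transitive on $M$ if and only if there are displacements of both signs.
\end{proposition}

\begin{proof}
Fix $p\in\bar M$. If $S$ is transitive on $M$, Lemma \ref{loops} gives $s\in P$ that fixes a point over $p$ and satisfies $\rme^\alpha(s)=1$. So the open set $\Gamma_p$ contains the identity, and with it translations of both signs.

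Conversely, let $s\in S$ have displacement $\tau\neq0$ over $q\in\bar M$. Choose $a,b\in P$ with $ap=q$ and $bq=p$. By Lemma \ref{loops}, we can multiply $b$ on the left by an element of $P_p$ so that $\rme^\alpha(ba)=1$. Then $bs^na\in P_p$ translates the fiber over $p$ by $n\rme^\alpha(b)\tau$ plus a constant. For large $n$ this has the sign of $\tau$. Thus $\Gamma_p$ contains translations of both signs, and Lemmas \ref{loops} and \ref{affine} give $\Gamma_p=Z\rtimes H$. Being transitive on the base and on one fiber, $S$ is transitive on $M$.
\end{proof}

\subsection{Controllability of $\Sigma_V$}

Consider the following two conditions.
\begin{itemize}
\item[(S)] The real part of every primitive weight has a zero in $\inner\Omega$.
\item[(H)] If $\alpha$ is a real primitive weight and $\psi\in V^*\setminus\{0\}$ satisfies $\psi\circ A(u)=\alpha(u)\psi$ for all $u$, then $\psi(Bu)$ takes both signs on $\{u\in\Omega;\ \alpha(u)=0\}$.
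\end{itemize}
Condition (H) says that $B$ sends this slice of $\Omega$ onto a neighborhood of $0$ in the quotient of $V$ by $\sum_u\im(A(u)-\alpha(u))$. When $\Omega$ is a polytope, both conditions are finite tests.

\begin{proposition}\label{abelian}
If (S) and (H) hold, then $\Sigma_V$ is controllable. The converse is true if $\Omega$ is noncritical.
\end{proposition}

\begin{proof}
We begin with the converse. The operators $A(u)$ commute. So for each primitive weight $\alpha$ there is a nonzero real linear map $\psi:V\to\Cx$ with $\psi\circ A(u)=\alpha(u)\psi$. Along solutions, $z=\psi(v)$ satisfies
\begin{equation}\label{factor}
\dot z=\alpha(u)z+\psi(Bu).
\end{equation}
If $\re\alpha<0$ on $\Omega$, then $z$ is bounded on every positive orbit. If $\re\alpha>0$ on $\Omega$, it is bounded on every negative orbit. Hence controllability implies (S) when $\Omega$ is noncritical.

Suppose now that $\alpha$ and $\psi$ are real, and that $\psi(Bu)\geq0$ whenever $u\in\Omega$ and $\alpha(u)=0$. Separate the convex set $\{(\alpha(u),\psi(Bu));\ u\in\Omega\}$ from the ray $\{0\}\times(-\infty,0)$. Since $\alpha$ changes sign on $\Omega$, we obtain $c\in\R$ with $c\alpha(u)+\psi(Bu)\geq0$ on $\Omega$. By (\ref{factor}), the half-space $\{\psi\geq c\}$ is positively invariant. So controllability also implies (H).

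For the direct statement we use induction on $\dim V$. Both conditions pass to quotient modules, so we may assume that $S$ is transitive on $V/Z$ for every nonzero submodule $Z$. If $V$ has a nonreal weight, it has an irreducible submodule with that weight, and item 1 of Lemma \ref{extension} ends the proof.

Assume then that all weights of $V$ are real, and fix one of them, $\alpha$. Let $\varrho(s)$ be the linear part of the action of $s\in L$. The group $J=\ker\rme^\alpha$ is connected. Put
$$Z=\{v\in V;\ \varrho(s)v=v\mbox{ for all }s\in J\}.$$
This submodule contains the eigenvectors of every weight proportional to $\alpha$, and the image of $L$ in $GL(Z)$ is $L/J$. Let $p$ be the origin of $V/Z$. By Lemmas \ref{loops} and \ref{affine}, either $S$ is transitive on $V$, or some common eigenvector $\psi\in Z^*$ is positive on $\Gamma_p\cap Z$. We continue with the second alternative.

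If $\ker\psi\neq0$, then $S$ is transitive on $V/\ker\psi$. Lemma \ref{loops} gives $s\in P\cap J$ with $s\cdot0\in\ker\psi$, which contradicts the positivity of $\psi$. Therefore $\dim Z=1$. We can thus write $V=V_\alpha\oplus V'$, where $V_\alpha$ is the generalized weight space of $\alpha$, its eigenspace is $Z$, and no weight of $V'$ is proportional to $\alpha$. By Proposition \ref{signs}, it suffices to find displacements of both signs for $V\to V/Z$. Note that $P\cap J\cap L_p\neq\emptyset$ by Lemma \ref{loops}.

\begin{itemize}
\item[(a)] Suppose that $V_\alpha\neq Z$. Then $\varrho(J)$ is nontrivial on $V_\alpha$. Since $J$ contains elements acting as arbitrary translations, $\varrho(J\cap L_p)=\varrho(J)$, and this group is connected. So there is $s\in P\cap J\cap L_p$ with $\varrho(s)\neq1$ on $V_\alpha$. The nonzero submodule $(\varrho(s)-1)V_\alpha$ contains an eigenvector, and hence contains $Z$. As $s\cdot0\in Z$, the equation $s\cdot v=v+\tau$ has a solution $v$ for every $\tau\in Z$. Thus every $\tau$ is a displacement.

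\item[(b)] Suppose that $V_\alpha=Z$. Extend $\psi$ by zero on $V'$. The map $s\mapsto\psi(s\cdot0)$ is a homomorphism from $J$ to $\R$. When $\alpha(u)=0$, its value on $\exp(tX_u)$ is $t\psi(Bu)$. By (H) it is unbounded in both directions on $S\cap J$, so it takes both signs on $P\cap J$. The weights of $V'$ are nontrivial on $J$. Hence $\varrho(s)-1$ is invertible on $V'$ for a dense set of $s\in J$. Each such $s\in P\cap J$ has a fixed point in $V/Z\simeq V'$, with displacement $\psi(s\cdot0)$. So both signs occur.
\end{itemize}
This completes the induction.
\end{proof}

\subsection{Reaching the deep coordinates}

A deep coordinate may be contracted by every control, and then the preceding arguments on fibers do not give transitivity. We reach such coordinates by multiplying the center-unstable subgroups of several different periodic controls.

\begin{proposition}\label{generation}
Assume that the drift is nondegenerate and that $P$ is linked on $M_j$ for some $j\geq k$. Let $p\in M_j^*$.
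\begin{enumerate}
\item If each primitive weight satisfies $\re\alpha\geq0$ at some point of $\inner\Omega$, then $Pp=M_j$.
\item If each primitive weight satisfies $\re\alpha\leq0$ at some point of $\inner\Omega$, then $P^{-1}p=M_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove item 1. Item 2 follows by the same argument applied to $P^{-1}$. After dividing $\fl$ by an ideal contained in $[\fn,\fn]$, we may assume that $M_j=L/L_0$.

Since $\fl=\fl_0+\fn$, a weight is determined by its restriction to $\fl_0$, and it is real exactly when this restriction is real. Choose $W\in\fl_0$ on which no nonzero weight vanishes. Let $\fc$ be the generalized kernel of $\ad W$, and $C$ its connected subgroup. As $\ad W$ is invertible on $\fl/\fl_0$, we have $\fc\subset\fl_0$. The only weight occurring in $\fc$ is zero, so $\fc$ is nilpotent. It is a Cartan subalgebra, with a root space decomposition $\fl_{\Cx}=\bigoplus_\beta\fl^\beta$ indexed by the weights.

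\medskip
{\it Step 1: $P$ is linked on $L/C$.} The fiber $L_0/C$ of $L/C\to L/L_0$ is a triangular space of $L_0$. Its weights are the nonzero weights that vanish on $X$, and they are nonreal by hypothesis. Applying Lemma \ref{extension} repeatedly, we see that every nonempty open subsemigroup of $L_0$ is linked on $L_0/C$. By conjugation, $P_x$ is linked on the fiber over $x$, for every $x\in M_j^*$.

Let $q,q'\in(L/C)^*$ lie over $x,x'\in M_j^*$. Choose $a,b\in P$ with $ax=x'$ and $bx'=x$. By (F1), after a small perturbation of $b$ inside $L_xb$, the element $ba\in P_x$ fixes a point $y$ over $x$. Then $ab\in P_{x'}$ fixes $ay$. We can therefore steer $q$ to $y$, then $y$ to $ay$, and finally $ay$ to $q'$.

\medskip
{\it Step 2: $Pq=L/C$ for $q\in(L/C)^*$.} Conjugating $P$ does not change the values of the characters on it, so we may assume that $q$ is the base point. For $s\in P\cap C$, let $K(s)$ be the connected subgroup with Lie algebra
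$$\fk(s)=\fl\cap\bigoplus_{|\rme^\beta(s)|\geq1}\fl^\beta.$$
It contains $C$. Lemma \ref{absorb}, applied to $P\cap K(s)$, gives $K(s)\subset PC$. Consequently
$$PC\cdot K(s)=PK(s)\subset PPC\subset PC.$$
So $PC$ is invariant under right multiplication by the group generated by all the $K(s)$. It remains to see that this group is $L$.

Let $\alpha$ be a weight of $\fn/[\fn,\fn]$. It is primitive or it vanishes at $u=0$. In both cases $\re\alpha\geq0$ at an interior point of $\Omega$. Thus either $\re\alpha=0$, or $|\rme^\alpha|>1$ somewhere on $P$. By Step 1 and Lemma \ref{loops}, there is $s\in P\cap C$ with $|\rme^\alpha(s)|\geq1$. Hence the subalgebra generated by the $\fk(s)$ meets $\fn$ in a subalgebra that maps onto $\fn/[\fn,\fn]$. Since $\fn$ is nilpotent, it contains $\fn$. It also contains $\fc$, so it equals $\fl$.

\medskip
The projection $x$ of $q$ lies in $M_j^*$ and satisfies $Px=M_j$. As $x\in Pp$, we conclude that $Pp=M_j$.
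\end{proof}

\section{Controllability and control sets of LCSs on solvable groups}

We can now state the main results.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a LCS satisfying the LARC on a connected solvable Lie group. Assume that $\Omega$ is noncritical, and that the drift is nondegenerate or $\fn$ is abelian. Then $\Sigma_G$ is controllable if and only if the following four conditions hold:
\begin{itemize}
\item[(C)] $\Sigma_G$ has a control set with nonempty interior;
\item[(S)] the real part of every primitive weight has a zero in $\inner\Omega$;
\item[(H)] for every real primitive weight $\alpha$ and every $\psi\in V^*\setminus\{0\}$ with $\psi\circ A(u)=\alpha(u)\psi$ for all $u$, the function $\psi(Bu)$ takes both signs on $\{u\in\Omega;\ \alpha(u)=0\}$;
\item[(D)] for every $j>k$ such that $\alpha_j$ is real and has a zero in $\inner\Omega$, the displacements (\ref{displacement}) take both signs.
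\end{itemize}
The sufficiency of these conditions does not require $\Omega$ to be noncritical.
\end{theorem}

\begin{theorem}\label{sets}
Let $\Sigma_G$ be a LCS satisfying the LARC on a connected solvable Lie group. Assume that $\Omega$ is noncritical and that no nonzero real weight has a zero in $\inner\Omega$. For a control set $\CC$ and $g\in\inner\CC$, it holds:
\begin{enumerate}
\item $\OC^+(g)=G$ if and only if no primitive weight has negative real part on all of $\Omega$. In this case $\CC=\OC^-(g)$ is open.
\item $\OC^-(g)=G$ if and only if no primitive weight has positive real part on all of $\Omega$. In this case $\CC=\overline{\OC^+(g)}$ is closed.
\end{enumerate}
\end{theorem}

Two sufficient conditions for (C) are known. One is the ad-rank condition, which asks that the vectors $\DC^nY_i$ span $\fg$ \cite{AT}. The other is the LARC together with the invertibility of $\DC$ on the nilradical, a case of the main theorem of \cite{DS2}. We prove the two theorems in Section \ref{proofs}, and return to (C) in Section \ref{sing}.

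\subsection{Proofs and consequences}\label{proofs}

Let $\pi:G=L/E\to M_r=L/L_0$ be the projection.

\begin{lemma}\label{lift}
If $g\in Pg$, then $Pg=\pi^{-1}(P\pi(g))$ and $P^{-1}g=\pi^{-1}(P^{-1}\pi(g))$.
\end{lemma}

\begin{proof}
Conjugating $P$, we may assume that $g=e$. Then there is $s\in P\cap E$, and $\Ad(s)$ is unipotent on $\fl_0$. Lemma \ref{absorb}, applied to $P\cap L_0$ and to its inverse, gives $L_0\subset PE$ and $L_0\subset P^{-1}E$. Hence $PL_0=PE$ and $P^{-1}L_0=P^{-1}E$, as claimed.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}:}
If $\Sigma_G$ is controllable, then $G$ is a control set and $S$ is transitive on every $M_j$. Proposition \ref{abelian} gives (S) and (H), and Proposition \ref{signs} gives (D).

Assume now the four conditions. By Proposition \ref{abelian}, $S$ is transitive on $M_k=V$. If $\fn$ is abelian, then $k=r$. Otherwise, let $j>k$ and suppose that $S$ is transitive on $M_{j-1}$. If $\alpha_j$ is real and balanced, then (D) and Proposition \ref{signs} show that $S$ is transitive on $M_j$. In all other cases $P$ is linked on $M_j$, by Lemma \ref{extension}. Condition (S) and Proposition \ref{generation} then give $Pp=P^{-1}p=M_j$ for $p\in M_j^*$, so $S$ is again transitive on $M_j$.

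By induction, $S$ is transitive on $M_r$. By (C) and Lemma \ref{interior}, there is $g\in G$ with $g\in Pg$. Lemma \ref{lift} gives $Pg=P^{-1}g=G$, so $\Sigma_G$ is controllable.\hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{sets}:}
By hypothesis the drift is nondegenerate, and each $\alpha_j$ is nonreal or not balanced. Lemma \ref{extension} shows that $P$ is linked on $M_r$, and Lemma \ref{interior} gives $g\in Pg$.

Suppose that no primitive weight has negative real part on all of $\Omega$. Since $\Omega$ is noncritical, each of them satisfies $\re\alpha\geq0$ at an interior point. Proposition \ref{generation} and Lemma \ref{lift} give $\OC^+(g)=G$. By (\ref{shape}), $\CC=\OC^-(g)=P^{-1}g$, which is open. Conversely, if $\re\alpha<0$ on $\Omega$ for a primitive weight $\alpha$, then the function $z$ in (\ref{factor}) is bounded on $\OC^+(g)$, so $\OC^+(g)\neq G$. Item 2 is proved in the same way.\hfill$\Box$

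\bigskip

Recall that the roots of $\fg$ are the weights of its own adjoint representation. There are no nonzero real roots if $G$ is nilpotent, or more generally if every $\ad Y$ has imaginary spectrum. The same is true if $G$ is a complex solvable group, since its roots are complex linear or antilinear.

\begin{corollary}\label{spectral}
Let $G$ be a connected solvable Lie group without nonzero real roots. A LCS on $G$ with the LARC and a noncritical range is controllable if and only if (C) and (S) hold. If $\DC$ is invertible on the nilradical, it is controllable if and only if (S) holds.
\end{corollary}

\begin{proof}
A real weight vanishes on $\fg$, so it is constant in $u$. Hence the drift is nondegenerate and (D) is empty. Under (S) there are no real primitive weights, so (H) is empty too. The last assertion follows from \cite{DS2}.
\end{proof}

\begin{remark}
The eigenvalues of $\DC$ on $\fn$ are sums of its eigenvalues on $\fn/[\fn,\fn]$. So $\DC$ has imaginary spectrum exactly when the real parts of all primitive weights vanish at $u=0$. This is what (S) becomes for all sufficiently small ranges. On nilpotent groups the weights are constant, and Corollary \ref{spectral} recovers the criterion of \cite{DS1}. On $SE(2)$ with $\det A\neq0$, the primitive weights have the constant real part $\frac12\operatorname{tr}A$. Theorem \ref{sets} then yields the controllable, closed and open cases of \cite{ADR}.
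\end{remark}

\subsection{Three examples}

Let $\fh$ be the Heisenberg algebra, with $[E_1,E_2]=E_3$. In the examples below $M_r$ is the Heisenberg group, and we use exponential coordinates on it.

\begin{example}\label{ex1}
{\it Condition (D) does not follow from the others.} Let $\fg=\R F\ltimes\fh$, with $\DC F=0$ and
$$\ad F|_{\fh}=\operatorname{diag}(1,1,2),\qquad\DC|_{\fh}=\operatorname{diag}(3,1,4).$$
Take $Y_1=F+\kappa E_3$, $Y_2=E_1+E_2$ and $\Omega=[-4,4]\times[-1,1]$. The LARC holds, and (\ref{system}) reads
$$\dot z_1=(3+u_1)z_1+u_2,\qquad\dot z_2=(1+u_1)z_2+u_2,\qquad\dot z_3=(4+2u_1)z_3+\tfrac12u_2(z_2-z_1)+\kappa u_1.$$
The weights and $\Sigma_V$ do not depend on $\kappa$, and (C), (S) and (H) always hold. The constant control $(-2,u_2)$ fixes $(z_1,z_2)=(-u_2,u_2)$, and in time $T$ its displacement is $T(u_2^2-2\kappa)$. By Theorem \ref{main}, the system is controllable for $0<\kappa<1/2$.

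On the other hand, the functions $w_\pm=z_3+\frac\kappa2\pm\frac14(z_1^2-z_2^2)$ satisfy
$$\dot w_+=(4+2u_1)w_++\tfrac12(z_1^2+z_2^2)-2\kappa,$$
$$\dot w_-=(4+2u_1)w_--\tfrac12(z_1+u_2)^2-\tfrac12(z_2-u_2)^2+u_2^2-2\kappa.$$
So $\{w_+\geq0\}$ is positively invariant for $\kappa\leq0$, and $\{w_-\leq0\}$ is positively invariant for $\kappa\geq1/2$. The system is therefore controllable exactly when $0<\kappa<1/2$.
\end{example}

\begin{example}\label{ex2}
{\it Deep weights need not satisfy (S).} Let $\fg=\R F\ltimes\fh$, with $\DC F=0$ and
$$\ad F|_{\fh}=\operatorname{diag}(1,-1,0),\qquad\DC|_{\fh}=\operatorname{diag}(-1,-1,-2).$$
Take $Y_1=F$, $Y_2=E_1+E_2$ and $\Omega=[-2,2]\times[-1,1]$. The primitive weights are $-1\pm u_1$, and the deep weight is the constant $-2$. All the conditions of Theorem \ref{main} hold. Thus the system is controllable, although every control contracts the central direction by the factor $\rme^{-2t}$.
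\end{example}

\begin{example}
{\it Nondegeneracy cannot be omitted.} Enlarge the algebra of Example \ref{ex2} by a vector $F'$ with $[F,F']=-2F'$, $[F',E_1]=E_2$ and $[F',E_2]=[F',E_3]=0$. Extend the derivation of that example by zero on $F'$, and add $\ad F'$ to it. Take $Y_1=F$, $Y_2=E_1$, $Y_3=E_3$ and $\Omega=[-2,2]\times[-1,1]^2$. The real weight $-2u_1$ vanishes at $u=0$, and (\ref{system}) reads
$$\dot z_1=(u_1-1)z_1+u_2,\qquad\dot z_2=-(u_1+1)z_2+z_1,\qquad\dot z_3=-2z_3+\tfrac12u_2z_2+u_3.$$
The ad-rank condition gives (C). The only primitive weight is $u_1-1$, and it satisfies (S) and (H). The constant controls $(-1,\pm1,0)$ give (D). However, $w=z_1z_2-2z_3$ satisfies $\dot w=-2w+z_1^2-2u_3$. So $\{w\geq-1\}$ is positively invariant, and the system is not controllable.
\end{example}

\subsection{The case $\det A=0$}\label{sing}

Let $H$ be the quotient of $\R^m$ by a discrete subgroup, and let $\rho$ be a representation of $H$ on $\R^n$. Consider $G=H\times\R^n$ with the product $(x,v)(y,v')=(x+y,\rho_yv+v')$. Let $A$ be a matrix commuting with $\rho$, and let $f:H\to\R^n$ be a smooth map with $f(x+y)=\rho_yf(x)+f(y)$. Then
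\begin{equation}\label{semidirect}
\dot x=u,\qquad\dot v=Av+f(x),\qquad u\in\Omega,
\end{equation}
is a LCS on $G$ with $\fn$ abelian. Condition (D) is empty, while (S) and (H) are explicit. We now make (C) explicit as well.

Let $\WC$ be the space of the functions $c+\psi\circ f$, seen on $\R^m$, where $c\in\R$ and $\psi$ is a linear form with $\psi\circ A=0$. It is finite dimensional and invariant under translations. Hence
$$\WC_{\Cx}=\bigoplus_\chi\rme^{\chi}\PC_\chi,$$
where the {\it exponents} $\chi:\R^m\to\Cx$ are linear, and each $\PC_\chi$ is a nonzero translation invariant space of polynomials. In particular $1\in\PC_\chi$. Let $\RC$ be the set of real exponents. It contains $0$.

\begin{theorem}\label{singular}
Assume that the system (\ref{semidirect}) satisfies the LARC. It has a control set with nonempty interior if and only if:
\begin{itemize}
\item[(i)] no nonreal exponent has its real part in the convex hull of $\RC$;
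\item[(ii)] for each $\chi\in\RC$, if $q$ is a nonnegative quadratic form, $t_\gamma\geq0$ and
$$q+\sum_{\gamma\in\RC\setminus\{\chi\}}t_\gamma(\chi-\gamma)\in\PC_\chi,$$
then $q=0$ and all $t_\gamma=0$.
\end{itemize}
\end{theorem}

If $\rho$ is semisimple and fixes no nonzero vector, every $\PC_\chi$ consists of constants. Condition (ii) then says that every point of $\RC$ is a vertex of its convex hull. The proof of the theorem rests on the following minimum principle.

\begin{lemma}\label{minimum}
Conditions (i) and (ii) hold if and only if $w=0$ is the only function in $\WC$ with $w\geq0$ and $w(0)=0$.
\end{lemma}

\begin{proof}
If (i) fails, write $\re\chi=\sum t_\gamma\gamma$ as a convex combination and take $w=\sum t_\gamma\rme^\gamma-\re(\rme^\chi)$. If (ii) fails, take
$$w=\rme^\chi\Bigl(q+\sum t_\gamma\bigl(\rme^{\gamma-\chi}-1-(\gamma-\chi)\bigr)\Bigr).$$
In both cases $w\in\WC\setminus\{0\}$ and $w(0)=0$, and $w\geq0$ by the convexity of the exponential.

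Assume now (i) and (ii). Suppose that $w=\sum\rme^\chi p_\chi\in\WC$ is nonzero and nonnegative. We show that $w(0)>0$.

\medskip
{\it Step 1: only real exponents occur in $w$.} Let $\sigma$ be a vertex of the convex hull of $\{\re\chi;\ p_\chi\neq0\}$. Choose $b\in\R^m$ such that $\sigma$ is the only point of this hull at which the evaluation at $b$ is maximal. By a small perturbation we may also assume that, for the exponents occurring in $w$, the numbers $\chi(b)$ are distinct, they are real only for real $\chi$, and $p_\chi(b)\neq0$. For a suitable integer $d\geq0$,
$$t^{-d}\rme^{-t\sigma(b)}w(tb)=h(t)+o(1),\qquad t\to+\infty,$$
where $h$ is a nonzero real trigonometric sum. As $h$ is almost periodic, it is nonnegative, and so its mean is positive. The frequency zero therefore occurs in $h$, which means that $\sigma\in\RC$. Thus all exponents of $w$ have their real parts in the convex hull of $\RC$. By (i), they are real.

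\medskip
{\it Step 2: each $p_\chi$ is a nonnegative constant.} Fix $\chi\in\RC$ with $p=p_\chi\neq0$. The polynomials in (ii) with $\operatorname{tr}q+\sum t_\gamma=1$ form a compact convex set, disjoint from $\PC_\chi$. In a space of real polynomials of bounded degree, choose a linear form that is positive on this set and vanishes on the real elements of $\PC_\chi$. Write it as $p\mapsto(Tp)(0)$, with $T$ a differential operator with constant real coefficients. Since $1\in\PC_\chi$, we have
$$T=\partial_b+\sum c_{ij}\partial_i\partial_j+(\mbox{terms of order at least }3).$$
Here $(c_{ij})$ is positive definite, and $(\chi-\gamma)(b)>0$ for all $\gamma\in\RC\setminus\{\chi\}$. Translation invariance gives $Tp=0$.

Let $U$ be a complement of $\R b$ in $\R^m$, with $U=\R^m$ if $b=0$. Give degree two to the coordinate along $b$ and degree one to the coordinates on $U$. Let $p^*$ be the homogeneous part of $p$ of highest degree $d$ in this grading. The terms of degree $d-2$ in $Tp=0$ give
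$$(\partial_b+\Delta)p^*=0,$$
where $\Delta$ is the elliptic operator on $U$ formed by the corresponding block of $(c_{ij})$.

Fix $y\in U$, evaluate $t^{-d}\rme^{-\chi}w\geq0$ at $t^2b+ty$, and let $t\to+\infty$. The terms with $\gamma\neq\chi$ tend to zero, so $p^*(b+y)\geq0$. For the nondegenerate Gaussian measure $\nu$ on $U$ that represents $\rme^\Delta$, we get
$$\int_Up^*(b+y)\,d\nu(y)=\bigl(\rme^{\partial_b+\Delta}p^*\bigr)(0)=p^*(0).$$
If $d>0$, the right-hand side is zero. Then $p^*$ vanishes on $b+U$, and by homogeneity $p^*=0$, a contradiction. Hence $d=0$, and $p$ is a positive constant.

\medskip
By the two steps, $w$ is a positive combination of real exponentials. So $w(0)>0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{singular}:}
Note that $f(0)=0$, and that $\frac{d}{dt}\psi(v)=\psi(f(x))$ when $\psi\circ A=0$. If (i) or (ii) fails, Lemma \ref{minimum} gives such a $\psi\neq0$ with $\psi\circ f\geq0$. Then $\psi(v)$ is nondecreasing along solutions. It is thus constant on each control set, and all control sets have empty interior. For $SE(2)$ this is the argument of \cite{ADR}.

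Assume (i) and (ii). The system $\dot x=u$ is controllable on $H$, so some elements of $P$ preserve $\{0\}\times\R^n$. They act there by $v\mapsto\rme^{TA}v+b$, and the pairs $(T,b)$ so obtained form an open set. The classes of the vectors $b$ form a nonempty open subsemigroup of $\R^n/\im A$.

Suppose that this semigroup is proper. By Lemma \ref{vector}, there is $\psi\neq0$ with $\psi\circ A=0$ and $\psi(b)\geq0$ for all these $b$. Given $x\in H$, choose $s_1,s_2\in P$ steering $0$ to $x$ and $x$ to $0$ in $H$. For the element $s_2\exp(tX)s_1$, the number $\psi(b)$ equals $t\psi(f(x))$ plus a constant. Letting $t\to+\infty$, we get $\psi\circ f\geq0$. Lemma \ref{minimum} gives $\psi\circ f=0$. But then $\psi(v)$ is a first integral, which contradicts the LARC.

Therefore some pair $(T,b)$ has $b\in\im A$. After a small change of $T$, we have $\im(\rme^{TA}-1)=\im A$. The corresponding element of $P$ has a fixed point in $G$, and Lemma \ref{interior} ends the proof.\hfill$\Box$

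\bigskip

For one input, the system (\ref{semidirect}) has the form
\begin{equation}\label{oneinput}
\dot x=u,\qquad\dot v=Av+\int_0^x\rme^{t\theta}\xi\,dt,\qquad u\in[u^-,u^+],
\end{equation}
with $A\theta=\theta A$ and $\xi\in\R^n$. Every one-input LCS with the LARC on a nonabelian, simply connected solvable group with abelian nilradical is of this form. Indeed, $\fn$ lies in the nilradical, so the LARC forces $Y_1$ to span a complement of it. One then takes $\xi=\DC Y_1$, and lets $A$ and $-\theta$ be the restrictions of $\DC$ and $\ad Y_1$ to the nilradical.

\begin{corollary}
Assume that the system (\ref{oneinput}) satisfies the LARC and that its range is noncritical. It is controllable if and only if:
\begin{enumerate}
\item every joint eigenvalue $(\lambda,\chi)$ of $(A,\theta)$ with $\lambda\neq0$ lies outside $\R^2$ and satisfies $\re(\lambda-u\chi)=0$ for some $u\in(u^-,u^+)$;
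\item the operator induced by $\theta$ on $\R^n/\im A$ has at most one real eigenvalue $\mu$, counted with multiplicity, and none of its nonreal eigenvalues has real part in the closed interval between $0$ and $\mu$. Here $\mu=0$ if there is no real eigenvalue.
\end{enumerate}
\end{corollary}

\begin{proof}
The primitive weights are the functions $\lambda-u\chi$ with $\lambda\neq0$. A real one has at most one zero, so it violates (H). Thus item 1 is equivalent to (S) and (H) together.

By the LARC, the map $\psi\mapsto\psi\circ f$ identifies the dual of $\R^n/\im A$ with $\WC/\R$, and it turns the action of $\rho$ into translation. So the exponents, with multiplicity, are $0$ together with the eigenvalues in item 2. In one variable, $\PC_\chi$ consists of all polynomials of degree less than the multiplicity of $\chi$. Condition (ii) therefore fails exactly when there is a real exponent of multiplicity at least three, a double one together with another one, or three distinct ones. In other words, (ii) says that there are at most two real exponents, counted with multiplicity. Hence item 2 is equivalent to (i) and (ii), and the result follows from Theorems \ref{main} and \ref{singular}.
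\end{proof}

\begin{remark}
Take $n=2$ and $A=0$. Item 2 holds only if $\theta$ has eigenvalues $\gamma\pm i\omega$ with $\gamma\omega\neq0$. This accounts for the single controllable class with $A=0$ found in \cite{DGR} among the simply connected, nonnilpotent solvable groups of dimension three. The group $SE(2)$ is the limit case $\gamma=0$. There the first function in the proof of Lemma \ref{minimum} is $1-\cos x$, which gives the obstruction of \cite{ADR}.
\end{remark}

\end{document}
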